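# A finite-size equivalence theorem for learned finite volume schemes for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) used as a Finite Volume (FV) scheme is trained on small meshes for a few steps, and then run on large meshes for many steps. We determine when this extrapolation is justified for the heat equation with Dirichlet data, on quasi-uniform polytopal meshes with a fixed ratio $\Delta t/h^2$. The scheme may be any explicit rule whose fluxes are local Lipschitz functions of temperature differences and sources. We introduce a loss $\mathcal L_N$ that measures the worst violation of Fourier's law during $N$-step rollouts, on patches of $O(N^d)$ cells, around polynomial solutions of degree $k$. First, if $\mathcal L_N\le\varepsilon$ for one $N$, with $\varepsilon$ below a fixed threshold, then the error on smooth solutions is $O(\varepsilon+h^k)$, uniformly in the number of cells and in time. Second, $\mathcal L_N$ vanishes for some $N$ **if and only if** the rule is exact on these polynomials and satisfies a uniform energy estimate on all patches cut out by convex sets. A stability constant $K$ is detected at $N=\exp O(K^6)$, and at $N$ polynomial in $K$ for linear rules. Finally, for ReLU networks with a periodic positional feature, the required $N$ has no computable bound in terms of network size.

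## 1 Introduction

**Learning numerical schemes.** Garnier, Viquerat and Hachem [1] proposed GNNs as a tool for discovering FV schemes. For a sparse network trained on two-cell graphs, they bound the one-step deviation from the two-point scheme by $O(\varepsilon/\Delta t)$. They also extract wider schemes from networks trained on a physics-informed loss, and leave the analysis of these schemes open.

**Can a training loss certify a scheme that nobody knows in advance?** A discovered scheme has no reference solver from which to inherit guarantees, and a low empirical residual is not enough. For example, on equilateral triangles the two-hop correction printed in [1] multiplies the diffusivity by $1+\sqrt3$, as one sees by applying it to a quadratic. Consistency can at least be checked locally. Stability concerns arbitrarily large meshes and arbitrarily long rollouts, and von Neumann analysis applies neither to unstructured meshes nor to nonlinear networks. This raises two questions:

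- Can a test of bounded size guarantee stability and convergence on meshes of every size?
- Can such a test accept *every* consistent and stable scheme, so that it excludes no discovery?

**Contributions and outline.** We answer both questions positively for explicit, conservative, local Lipschitz schemes for the heat equation on quasi-uniform meshes. Stability is meant in the energy sense of Definition 3.2.

> 1. A small worst-case loss $\varepsilon$ on bounded patches gives an error $O(\varepsilon+h^k)$ for smooth solutions, with no factor $1/\Delta t$ and no growth in time. No linearity, sparsity or coercivity is assumed (Theorem 4.2).
> 2. The loss vanishes at some finite size exactly for the polynomially exact, stable schemes (Theorem 5.1).
> 3. For one-dimensional ReLU schemes with a periodic positional feature, this size cannot be computably bounded in advance (Theorem 5.3).

Sections 2 and 3 set up the problem, Sections 4 and 5 state the results, and Section 6 discusses earlier work. The proofs are in the appendix.

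## 2 Numerical framework

### 2.1 The heat equation

We consider
$$\partial_tT=\Delta T+S(x)\quad\text{in }\Omega\subset\mathbb R^d,\tag{1}$$
with Dirichlet data. Fix $k\ge1$. A *reference solution* is a function $T\in C^{k+1}(\mathbb R^d\times[0,\infty))$ that satisfies (1) for some $S$.

The *parabolic order* of $x^\alpha t^j$ and of $\partial_x^\alpha\partial_t^j$ is $|\alpha|+2j$. Let $\mathcal P_k$ be the space of polynomials $q$ of parabolic order at most $k$ such that $\partial_tq-\Delta q$ does not depend on $t$. It is invariant under translations and contains the affine functions of $x$.

### 2.2 Finite volume method

We use units in which the mesh size is $1$ and the time step is a fixed $\tau>0$. Refining a mesh then amounts to enlarging $\Omega$.

A *mesh* is a finite family of closed convex polytopes $P$, with disjoint interiors and union $\Omega$. Cell boundaries are divided into planar faces $f$, each shared by two cells or contained in $\partial\Omega$. We write $V_P$ and $A_f$ for volumes and areas, $x_P$ and $x_f$ for centroids, and $\mathbf n_{P,f}$ for outward normals.

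We fix $\kappa>0$ and an arbitrary family $\mathfrak M$ of meshes satisfying
$$\operatorname{diam}P\le1,\qquad V_P,A_f\ge\kappa,\qquad |B(x,\rho)\setminus\Omega|\ge\kappa|B(x,\rho)|\quad(x\notin\Omega,\ \rho>0).$$
For small $\kappa$, the last condition holds for all convex domains and for all dilates of a given Lipschitz polytope. No orthogonality is required.

A *field* $u$ has one value per cell and one per boundary face. Orient each face from a cell $P$ to its neighbour $Q$, where $Q$ is the face itself on the boundary, and set $D_fu=u_Q-u_P$. A *flux* $G$ has one value per oriented face. With $G_{P,f}=\pm G_f$ its outward value, set
$$(\operatorname{div}G)_P=\frac1{V_P}\sum_{f\subset\partial P}A_fG_{P,f}.$$

For a reference solution, let $T^n$ be its field of averages at time $n\tau$, and let $s$ be the cell averages of $S$. Let $F_f^n(T)$ be the average of $\nabla T\cdot\mathbf n_f$ over $f\times[n\tau,(n+1)\tau]$. Then $T^{n+1}=T^n+\tau(\operatorname{div}F^n(T)+s)$ in every cell.

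## 3 Graph neural networks

### 3.1 Networks in flux form

**Definition 3.1 (Rule).** A *rule* with radius $r\ge1$ and constant $\Lambda$ assigns to each face of each mesh in $\mathfrak M$ a function $\Phi_f(u,s)$ such that
$$|\Phi_f(u,s)-\Phi_f(u',s')|\le\Lambda\,|(u-u',s-s')|_f,$$
where
$$|(u,s)|_f=\sum_{|x_{f'}-x_f|\le r}|D_{f'}u|+\sum_{|x_P-x_f|\le r}|s_P|.$$
The associated scheme is $u^{n+1}=u^n+\tau(\operatorname{div}\Phi(u^n,s)+s)$.

Every ReLU message-passing network that reads temperature differences, sources and geometry, and outputs one flux per face, is a rule.

Constants $c,C$ depend only on $d,\kappa,\tau,r,\Lambda,k$. Constants $C_N$ may also depend on the horizon $N$ introduced below.

### 3.2 Patches, rollouts and stability

A *patch* $\mathcal G$ is the set of cells of a mesh whose centroids lie in a given convex set. Its union is $\Omega_{\mathcal G}$. A whole mesh is a patch. Let $X(\mathcal G)$ be the space of fields that vanish on all other cells and on all boundary faces.

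To run the scheme on a patch, we clamp the values outside it to a reference solution. The state is $T^n+w^n$ with $w^n\in X(\mathcal G)$. A *rollout with forcing $g$* satisfies
$$w^{n+1}=w^n+\tau(\operatorname{div}G^n+g^n)\ \text{ on }\mathcal G,\qquad G^n=\Phi(T^n+w^n,s)-F^n(T).\tag{2}$$

Norms and scalar products are $\ell^2$ sums over the cells or faces of $\mathcal G$, weighted by $V_P$ or $A_f$. A subscript $B$ restricts the sum to centroids in $B$. We also set
$$\|g\|_*=\sup\{\langle g,\varphi\rangle:\ \varphi\in X(\mathcal G),\ \|D\varphi\|\le1\}.$$
For $\varphi\in X(\mathcal G)$ we have $\langle\operatorname{div}G,\varphi\rangle=-\langle G,D\varphi\rangle$ and $\|D\varphi\|\le C\|\varphi\|$. Hence $\|\operatorname{div}G\|_*\le\|G\|$ and $\|g\|\le C\|g\|_*$.

**Definition 3.2.** A rule is *exact* if $\Phi(q^0,s)=F^0(q)$ for every $q\in\mathcal P_k$, where $s$ is the source of $q$. It is *stable* with constant $K\ge1$ if every rollout, on every patch and around every $q\in\mathcal P_k$, satisfies
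$$\|w^M\|^2+\sum_{n<M}\|Dw^n\|^2\le K\Big(\|w^0\|^2+\sum_{n<M}\|g^n\|_*^2\Big)\qquad(M\ge1).\tag{3}$$

This is the discrete form of the energy estimate for (1).

**Remark 3.3.** An exact rule is stable if every unforced step $w\mapsto w'$ satisfies $\|w'\|^2\le\|w\|^2-c\|Dw\|^2$. Indeed $\|Dw'\|\le C\|Dw\|$, so
$$\|w'+\tau g\|^2\le\|w\|^2-\tfrac c2\|Dw\|^2+C\|g\|_*^2.$$
This covers the two-point scheme with $k=1$ and small $\tau$, when each $x_Q-x_P$ is normal to its face. Definition 3.2 is more general, since it allows transient growth.

### 3.3 A residual for Fourier's law

The balance law is built into the scheme, so we measure the error in the constitutive law. Given $w\in X(\mathcal G)$ and a flux $G$, reconstruct a gradient from the flux as in [2]:
$$p_P=\frac1{V_P}\sum_{f\subset\partial P}A_fG_{P,f}\,(x_f-x_P)\qquad(P\in\mathcal G),$$
with $p=0$ elsewhere. Define
$$a_f=D_fw-p_P\cdot(x_f-x_P)+p_Q\cdot(x_f-x_Q),\qquad b_{P,f}=G_{P,f}-p_P\cdot\mathbf n_{P,f},$$
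$$R_P(w,G)^2=\sum_{f\subset\partial P}\big(a_f^2+b_{P,f}^2\big).$$

The divergence theorem gives
$$\sum_{f\subset\partial P}A_f\mathbf n_{P,f}=0,\qquad\sum_{f\subset\partial P}A_f(x_f-x_P)\mathbf n_{P,f}^{\mathsf T}=V_PI.\tag{4}$$
Thus $R_P$ is a seminorm of the values of $Dw$ and $G$ within distance $2$ of $x_P$. Away from $\partial\Omega_{\mathcal G}$, it vanishes on the pairs $(\ell,\nabla\ell\cdot\mathbf n)$ with $\ell$ affine. Along a rollout we write $R^n=R(w^n,G^n)$.

## 4 A small loss on bounded patches extrapolates to every mesh

### 4.1 Training dataset

Fix $N\ge1$ and put $L=(r+2)N$. A *training patch* is a patch whose centroids lie in a ball of radius $4L$. It has at most $CN^d$ cells. An *instance* consists of a training patch $\mathcal G$, a polynomial $q\in\mathcal P_k$ and an initial perturbation $w^0\in X(\mathcal G)$. Set
$$\|q\|_{\mathcal G}^2=\sum_{P\in\mathcal G}\ \sum_{(\alpha,j)\ne0}|\partial_x^\alpha\partial_t^jq(x_P,0)|^2.$$

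Appendix B fixes a rational threshold $\theta>0$ that depends only on $d,\kappa,\tau$.

**Definition 4.1 (Loss).** $\mathcal L_N(\Phi)$ is the infimum of the $\varepsilon\ge0$ such that the unforced rollout of every instance satisfies
$$\Big(\frac1N\sum_{n<N}\|R^n\|^2\Big)^{1/2}-\theta\|Dw^0\|\le\varepsilon\big(\|Dw^0\|+\|q\|_{\mathcal G}\big).\tag{5}$$

The loss uses no reference solver. It asks that, on average over $N$ steps, the residual be a fixed fraction of the initial gradient.

### 4.2 Theoretical results

To return to physical units, shrink a mesh by a factor $h\le1$, take $\Delta t=\tau h^2$, and apply the rule to the rescaled temperature $T(hx,h^2t)/h$.

> **Theorem 4.2 (Out-of-distribution generalisation).** Suppose that $\mathcal L_N(\Phi)\le\varepsilon\le\theta$ for some $N$. Take any mesh of $\mathfrak M$, shrunk by any $h\le1$ to cover a domain $\Omega_h$. Let $T$ be a reference solution in $\Omega_h$ whose space-time derivatives of orders $1$ to $k+1$ are bounded by $[T]$. Then the numerical solution with the boundary data and source of $T$ satisfies
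> $$\sup_{n\ge0}\|T^n_{\rm num}-T^n\|_{L^2(\Omega_h)}\le C_N\Big(\|T^0_{\rm num}-T^0\|_{L^2(\Omega_h)}+\operatorname{diam}(\Omega_h)\,|\Omega_h|^{1/2}\,[T]\,(\varepsilon+h^k)\Big).$$

The idea is that a conservative step dissipates energy up to the residual $R$. The loss bounds future residuals by a small multiple of the present dissipation, so they can be absorbed after summing in time.

The loss can be replaced by a maximum over finitely many samples. Call a rule a *homogeneous GNN* if two conditions hold. First, $\Phi(\lambda u,\lambda s)=\lambda\Phi(u,s)$ for $\lambda\ge0$. Second, $\Phi_f$ is computed from a graph neighbourhood of fixed depth and its geometric features (volumes, areas, normals and relative centroids), and changing these features by $\eta$ changes $\Phi_f$ by at most $\Lambda\eta|(u,s)|_f$. Bias-free ReLU networks whose weights are bounded Lipschitz functions of the geometry are examples.

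**Proposition 4.3.** Let $0<\varepsilon\le1$.

(a) There is a set of at most $(C_N/\varepsilon)^{CN^{d+1}}$ instances, independent of the weights, such that every homogeneous GNN satisfying (5) on this set has $\mathcal L_N\le2\varepsilon$.

(b) If two rules satisfy $\mathcal L_N(\Phi^*)=0$ and $|\Phi_f-\Phi_f^*|(u,s)\le\varepsilon|(u,s)|_f$, then $\mathcal L_N(\Phi)\le C_N\varepsilon$.

## 5 The loss recognises every exact and stable scheme

### 5.1 The equivalence theorem

Let $K_N\ge1$ be the best constant in (3) over training patches and horizons $M\le N$.

> **Theorem 5.1 (Finite-size equivalence).** For any rule $\Phi$, the following are equivalent:
>
> (i) $\Phi$ is exact and stable;
>
> (ii) $\mathcal L_N(\Phi)=0$ for some $N$;
>
> (iii) $\mathcal L_N(\Phi)=0$ for all sufficiently large $N$.
>
> More precisely, let $\Phi$ be exact and $N\ge2$. Then $\mathcal L_N(\Phi)=0$ as soon as $K_N\le c(\log N)^{1/6}$. If $\Phi$ is linear, it suffices that $K_N\le cN^\gamma$, where $\gamma=\gamma(d,\kappa)>0$.

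By Proposition 4.3(b), any network close enough to an exact and stable scheme meets the hypothesis of Theorem 4.2, whether or not that scheme is known. The theorem also shows that instability cannot appear arbitrarily slowly.

**Corollary 5.2.** An exact rule is either stable, or has $K_N>c(\log N)^{1/6}$ for every $N\ge2$. For linear rules, the second alternative improves to $K_N>cN^\gamma$.

### 5.2 The training size cannot be fixed in advance

Take $d=k=1$ and $\tau=1/4$. A *periodic ReLU rule* consists of an integer $b$ and a rule on the uniform meshes whose number of cells is a multiple of $b$. Its fluxes are ReLU networks with rational weights, which may depend on the position modulo $b$ and on nearby ends of the mesh.

**Theorem 5.3.** The exact and stable periodic ReLU rules form a recursively enumerable but undecidable set. For these rules, the least $N$ with $\mathcal L_N=0$ is not bounded by any computable function of the length of their description.

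## 6 Related Work

**Size generalisation.** Nerem et al. [3] showed that a sparsity-regularised loss on small graphs certifies the Bellman–Ford algorithm, and [1] carries this idea to the two-point scheme. Both identify one prescribed algorithm. Theorem 5.1 characterises a whole class.

**Error bounds for learned solvers.** The rollout estimates of [4, 5] hold on a finite horizon and contain Lipschitz growth factors. Shaffer et al. [6] separate discretisation and learning errors for steady problems, under a contraction hypothesis and with a stability constant that may depend on $h$. El Kabid et al. [7] obtain convergence for scalar conservation laws when an entropy loss vanishes under refinement. Here the loss is evaluated at a single size, and stability is a conclusion.

**Stability and finite-size criteria.** The equivalence theorem of Lax and Richtmyer [8] concerns linear schemes. On general meshes, stability usually comes from coercivity or monotonicity [9]. Spectra of local linear operators can be enclosed using finite patches [10], but with an error margin, whereas the spectrum of a heat scheme accumulates at $1$. Corollary 5.2 is similar in spirit to Knabe's criterion for spectral gaps [11]. Undecidability of stability for finite-dimensional ReLU systems is known [12].

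**Borrowed tools.** We use the FV translation estimate [13], Dorronsoro's square function [14], and Davies's derivation of boundary decay from Hardy's inequality [15]. The cut-off argument in Appendix C.1 is modelled on Evans's Caccioppoli inequality for quasiconvex integrals [16]. Appendix D rests on Kari's theorem [17].

## 7 Conclusion

For local conservative heat schemes, exactness and uniform stability are together equivalent to a test on bounded patches, and passing it approximately gives an error bound for all times.

The constants are not practical as they stand. The proof gives $C_N$ exponential in $N$, and the dataset of Proposition 4.3 is large. We do not prove that gradient descent reaches a small loss, or that a given architecture contains an exact and stable rule. Strongly graded meshes and hyperbolic equations are not covered.

## Appendix A. Discrete estimates

In this appendix, constants depend only on $d,\kappa,\tau$. Mesh regularity bounds the number of faces of a cell and the number of cells meeting a unit ball.

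**Lemma A.1.** Let $w\in X(\mathcal G)$, let $G$ be any flux, and let $w'=w+\tau(\operatorname{div}G+g)$ on $\mathcal G$. Then
$$\|w'\|^2-\|w\|^2+c_0\|Dw\|^2\le C_0\big(\|R(w,G)\|^2+\|g\|_*^2\big).$$

*Proof.* Regrouping by cells and using the definition of $p$ gives $\langle G,Dw-a\rangle=\|p\|^2$. The definitions of $a$ and $b$ give $\|G\|+\|Dw\|\le C(\|p\|+\|R\|)$, and (4) gives $\|\operatorname{div}G\|\le C\|R\|$. By Young's inequality,
$$\begin{aligned}\|w'\|^2-\|w\|^2&=-2\tau\|p\|^2-2\tau\langle G,a\rangle+2\tau\langle g,w\rangle+\tau^2\|\operatorname{div}G+g\|^2\\&\le-\tau\|p\|^2+C(\|R\|^2+\|g\|_*^2).\end{aligned}$$
The bound on $\|Dw\|$ concludes the proof. ∎

For $w\in X(\mathcal G)$, let $W$ be the corresponding piecewise constant function, extended by zero. With $\ell$ ranging over affine functions, set
$$\beta_\sigma(y)=\sigma^{-2}\min_\ell\int_{B(y,8\sigma)}|W-\ell|^2,\qquad\delta(x)=1+\operatorname{dist}(x,\mathbb R^d\setminus\Omega_{\mathcal G}).$$

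**Lemma A.2.** The following hold with constants depending only on $d,\kappa$.

(i) For $\rho\ge1$, $\ \min_{m\in\mathbb R}\int_{B(y,\rho)}|W-m|^2\le C\rho^2\|Dw\|^2_{B(y,2\rho)}$.

(ii) If $\rho\ge8$ and $B(y,\rho/2)\not\subset\Omega_{\mathcal G}$, then $\int_{B(y,\rho)}W^2\le C\min_\ell\int_{B(y,\rho)}|W-\ell|^2$.

(iii) $\sum_{\sigma=1,2,4,\dots}\sigma^{-d}\int\beta_\sigma(y)\,dy\le C\|Dw\|^2$.

(iv) $\int W^2/\delta^2\le C\|Dw\|^2$.

Statement (iv) also holds for $W\in H^1(\mathbb R^d)$ vanishing outside $\Omega_{\mathcal G}$, with $\|\nabla W\|$ in place of $\|Dw\|$.

*Proof.* (i) A segment $[x,x+\xi]$ crosses at most $C(1+|\xi|)$ faces. It crosses $f$ for a set of $x$ of measure at most $A_f|\xi|$. By Cauchy–Schwarz,
$$\int|W(x+\xi)-W(x)|^2\,dx\le C|\xi|(1+|\xi|)\|Dw\|^2.\tag{6}$$
If both endpoints are restricted to $B(y,\rho)$, only faces meeting this ball contribute. Integrating over $|\xi|\le2\rho$ gives (i).

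(ii) Pick $x\in B(y,\rho/2)\setminus\Omega_{\mathcal G}$. We claim that $W$ vanishes on a fixed fraction of $B(x,\rho/2)$. If $x\notin\Omega$, this is our assumption on the domain. Otherwise $x$ lies in a cell whose centroid is outside the convex set defining $\mathcal G$. Separation then gives a unit vector $e$ such that $W(x')=0$ whenever $(x'-x)\cdot e>2$, which proves the claim.

The $L^2$ norm of an affine function on a ball is controlled by its norm on any subset occupying a fixed fraction of that ball. Hence $\|\ell\|\le C\|W-\ell\|$ on $B(y,\rho)$, and (ii) follows.

(iii) Averaging (6) over $|\xi|\le1$ and using Plancherel's theorem gives
$$\int\min(1,|\zeta|)^2|\widehat W(\zeta)|^2\,d\zeta\le C\|Dw\|^2.\tag{7}$$
Truncate $W$ to frequencies $|\zeta|\le1/\sigma$, and take for $\ell$ the first-order Taylor polynomial of this truncation at $y$. Plancherel's theorem in $y$ gives
$$\sigma^{-d}\int\beta_\sigma\le C\sigma^{-2}\int\min(1,\sigma|\zeta|)^4|\widehat W|^2.$$
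The dyadic sum of these weights is at most $C\min(1,|\zeta|)^2$.

(iv) If $\delta(x)\le2\sigma$ and $|y-x|<\sigma$, then (ii) applies at $y$ with $\rho=8\sigma$. Integrating in $y$ gives $\sigma^{-2}\int_{\delta\le2\sigma}W^2\le C\sigma^{-d}\int\beta_\sigma$. Now sum over dyadic $\sigma$. The same proof applies in $H^1$, where (7) is immediate. ∎

## Appendix B. A small loss implies stability and convergence

**Proof sketch.**

1. For $N$ steps, any rollout locally follows the rollout of a training instance.
2. Averaging the loss over positions and starting times bounds the total residual by a small multiple of the dissipation.
3. Lemma A.1 absorbs this term.

Consider the derivatives of $T$ of ordinary orders $1$ to $k+1$. Let $\mu$ bound those of parabolic order at most $k$ on $\Omega\times[0,M\tau]$. Let $\nu$ bound the others on $\mathbb R^d\times[0,\infty)$.

**Proposition B.1.** If $\mathcal L_N(\Phi)\le\varepsilon\le\theta$, then every rollout on every patch satisfies
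$$\|w^M\|^2+\sum_{n<M}\|Dw^n\|^2\le C_N\Big(\|w^0\|^2+M\mathcal B+\sum_{n<M}\|g^n\|_*^2\Big),\tag{8}$$
where $\mathcal B=\#\mathcal G\,(\varepsilon^2\mu^2+\nu^2)$.

*Proof.* Continue the rollout with $g^n=0$ for $n\ge M$. Fix $m<M$ and a point $y$ within distance $L$ of a centroid $x_{P_0}$ of $\mathcal G$.

*Step 1: a training instance.* Let $\mathcal G_y$ consist of the cells of $\mathcal G$ with centroid in $B(y,4L)$. Let $q$ be the Taylor polynomial of $T$ of parabolic order $k$ at $(x_{P_0},m\tau)$. Since $S$ does not depend on time, $q\in\mathcal P_k$. With the time origin moved to $m\tau$, we have $\|q\|_{\mathcal G_y}\le C_N\mu$.

Let $\chi$ take values in $[0,1]$, be $1/L$-Lipschitz, equal $1$ on $B(y,3L)$ and vanish outside $B(y,4L)$. If $B(y,5L)\subset\Omega_{\mathcal G}$, let $\bar W$ be the mean of $W^m$ on $B(y,10L)$. Otherwise let $\bar W=0$. Define $\tilde w^m\in X(\mathcal G_y)$ by
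$$\tilde w^m_P=\chi(x_P)(w_P^m-\bar W).$$
In both cases $D\tilde w^m=Dw^m$ within distance $2L$ of $y$. By Lemma A.2(i) and (ii),
$$\|D\tilde w^m\|^2\le C'\|Dw^m\|^2_{B(y,20L)},\qquad C'=C'(d,\kappa).\tag{9}$$
Let $\tilde w^n$, for $n\ge m$, be the unforced rollout of this instance, and let $\tilde R^n$ be its residual.

*Step 2: comparison.* On $B(y,5L)$ and for $m\le n\le m+N$, the fields, sources and exact fluxes of $T$ and $q$ differ by at most $C_N\nu$. Put
$$\mathcal E=\nu+\sum_{i=m}^{m+N-1}\|g^i\|_{B(y,3L)}.$$
Let $\Theta_j$ be the maximum of $|D_f(w-\tilde w)^{m+j}|$ over $|x_f-y|\le2L-j(r+1)$. One step moves information about differences by at most $r+1$. Hence $\Theta_0=0$ and $\Theta_{j+1}\le C\Theta_j+C_N\mathcal E$, so that $\Theta_j\le C_N\mathcal E$ for $j<N$.

The residual $R^n_P$ depends on differences within distance $r+2$ of $x_P$, and $(N-1)(r+1)+r+2\le L$. Therefore $|R_P^n-\tilde R_P^n|\le C_N\mathcal E$ for $x_P\in B(y,L)$ and $m\le n<m+N$. Now (5) and (9) give
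$$\frac1N\sum_{n=m}^{m+N-1}\|R^n\|^2_{B(y,L)}\le16\theta^2C'\|Dw^m\|^2_{B(y,20L)}+C_N(\varepsilon^2\mu^2+\mathcal E^2).$$

*Step 3: summation.* Integrate over the admissible $y$ and divide by $|B(0,L)|$. With $C_1=20^dC'$,
$$\frac1N\sum_{n=m}^{m+N-1}\|R^n\|^2\le16C_1\theta^2\|Dw^m\|^2+C_N\Big(\mathcal B+\sum_{i=m}^{m+N-1}\|g^i\|_*^2\Big).$$
Sum over $m<M$ and add $N$ further copies of the inequality for $m=0$. Every $n<M$ then has weight at least $1$ on the left, so
$$\sum_{n<M}\|R^n\|^2\le16C_1\theta^2\sum_{n<M}\|Dw^n\|^2+C_N\Big(\|w^0\|^2+M\mathcal B+\sum_{n<M}\|g^n\|_*^2\Big).$$
**We fix a rational $\theta>0$ with $32C_0C_1\theta^2\le c_0$.** Summing Lemma A.1 over $n<M$ absorbs the first term on the right and gives (8). ∎

*Proof of Theorem 4.2.* In mesh units we may take $\mu=[T]$ and $\nu=h^k[T]$. Let $\mathfrak d=\operatorname{diam}\Omega$. Lemma A.2(iv) gives $\|w\|\le C\mathfrak d\|Dw\|$.

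Apply (8) from each starting time $j\in[m,m+M)$ up to time $m+M$, and average over $j$. Then apply (8) from time $m$ to bound $\sum_j\|Dw^j\|^2$. This yields
$$\|w^{m+M}\|^2\le C_N\frac{\mathfrak d^2}{M}\big(\|w^m\|^2+M\mathcal B\big)+C_NM\mathcal B.$$
For $M=\lceil2C_N\mathfrak d^2\rceil$, the coefficient of $\|w^m\|^2$ is at most $1/2$. Iterating, and using (8) at intermediate times, gives
$$\sup_n\|w^n\|^2\le C_N\big(\|w^0\|^2+\mathfrak d^2\mathcal B\big).$$
The squared physical error is $h^{d+2}\|w^n\|^2$. Since $\mathfrak d=\operatorname{diam}(\Omega_h)/h$ and $\#\mathcal G\le Ch^{-d}|\Omega_h|$, the theorem follows. ∎

*Proof of Proposition 4.3.* (a) By homogeneity, we may normalise instances so that $\|Dw^0\|+\|q\|_{\mathcal G}=1$. Those for which this sum vanishes have zero residual.

The patch and its receptive field form one of at most $C_N$ labelled graphs. Given the graph, the rollout is determined by the geometric features, $w^0$, $s$, and the values $Dq^n$ and $F^n(q)$ for $n<N$. These form a vector of dimension at most $CN^{d+1}$ and norm at most $C_N$. By induction over the $N$ steps, the left side of (5) is a $C_N$-Lipschitz function of this vector. For each graph, take a maximal $\varepsilon/C_N$-separated set of instances.

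(b) Put $Y=\|Dw^0\|+\|q\|_{\mathcal G}$. The rule $\Phi^*$ is exact by Theorem 5.1, so its rollout is bounded by $C_NY$ for $N$ steps. By induction, the two rollouts and their fluxes differ by at most $C_N\varepsilon Y$. So do their residuals. ∎

## Appendix C. Stability implies zero loss

**Proposition C.1.** Let $\Phi$ be exact and $N\ge2$, and write $K=K_N$. The unforced rollout of every instance satisfies
$$\frac1N\sum_{n<N}\|R^n\|^2\le CK^2(\log N)^{-1/3}\,\|Dw^0\|^2.$$
If $\Phi$ is linear, the factor $CK^2(\log N)^{-1/3}$ can be replaced by $CKN^{-\gamma}$.

### C.1 General rules

**Proof sketch.**

1. Stability bounds the time average of the gradient energy.
2. At one of logarithmically many scales, the rollout is nearly affine on average.
3. At that scale we subtract an affine function and cut off. This gives a rollout with small data around another element of $\mathcal P_k$.
4. Stability then transfers the approximate affinity down to individual cells.

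*Step 1: the energy.* By exactness and time translation,
$$G^n=\Psi_q^n(w^n),\qquad\Psi_q^n(w):=\Phi(q^n+w,s)-\Phi(q^n,s).$$
In particular $\|R^n\|\le C\|Dw^n\|$.

The sequence $w^n-w^0$ is a rollout starting from $0$, with forcing $\operatorname{div}\big(\Psi^n_q(w^n)-\Psi^n_q(w^n-w^0)\big)$. This forcing has dual norm at most $C\|Dw^0\|$. Hence
$$\sum_{n<M}\|Dw^n\|^2\le CKM\|Dw^0\|^2\qquad(M\le N).\tag{10}$$
This proves the proposition for bounded $N$, so we assume that $N$ is large. Put $E=\sum_{n<N}\|Dw^n\|^2$ and $\lambda=1/\log N$.

*Step 2: a good scale.* By Lemma A.2(iii), some dyadic $\sigma\in[N^{1/8},N^{1/4}]$ satisfies
$$\sum_{n<N}\int\beta^n(y)\,dy\le C\lambda\sigma^dE,\tag{11}$$
where $\beta^n$ is $\beta_\sigma$ for $W^n$. Set
$$\eta=\lambda^{1/3},\qquad H=\lceil\lambda^{1/2}\sigma^2\rceil,\qquad e^n(y)=\|Dw^n\|^2_{B(y,6\sigma)}.$$
For large $N$ we have $\eta\le1/4$, $\eta\sigma\ge2r+4$ and $H\le2\lambda^{1/2}\sigma^2\le\sqrt N$.

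Fix $y$, and call it *interior* if $B(y,4\sigma)\subset\Omega_{\mathcal G}$. In that case let $\ell^n$ be the affine function minimising $\int\omega|W^n-\ell|^2$, where $\omega(x)=(1-|x-y|/(3\sigma))_+$. Otherwise let $\ell^n=0$. We claim that
$$\int_{B(y,2\sigma)}|W^n-\ell^n|^2\le C\sigma^2\beta^n,\qquad\sigma^d|\nabla\ell^n|^2\le Ce^n,\qquad\int_{B(y,2\sigma)}|\ell^{n+1}-\ell^n|^2\le C\sigma^{-2}e^n.\tag{12}$$

If $y$ is not interior, this follows from Lemma A.2(ii). If $y$ is interior, the first bound follows from minimality and the second from Lemma A.2(i). For the third, let $\psi=\ell^{n+1}-\ell^n$, and let $\varphi\in X(\mathcal G)$ consist of the cell averages of $\omega\psi$. Since $\psi$ is affine, $\|D\varphi\|^2\le C\sigma^{-2}\int\omega\psi^2$. The bound then follows from
$$\int\omega\psi^2=\int\omega\psi\,(W^{n+1}-W^n)=-\tau\langle G^n,D\varphi\rangle\le C\sqrt{e^n}\,\|D\varphi\|.$$

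*Step 3: localisation.* Fix $m<N$, and consider times $n\in I_m=[m,\min(m+H,N))$. Put
$$q'=q+\ell^m\in\mathcal P_k,\qquad\bar w^n=w^n-\ell^m,\qquad\bar G^n=G^n-\nabla\ell^m\cdot\mathbf n.$$
Exactness gives $\bar G^n=\Psi_{q'}^n(\bar w^n)$. By (4), $\bar w^{n+1}=\bar w^n+\tau\operatorname{div}\bar G^n$ on $\mathcal G$.

Let $\chi$ take values in $[0,1]$, be $1/(\eta\sigma)$-Lipschitz, equal $1$ on $B(y,\sigma)$ and vanish outside $B(y,(1+\eta)\sigma)$. Let $\mathcal G'$ consist of the cells of $\mathcal G$ with centroid in the latter ball. This is again a training patch.

Whether or not $y$ is interior, $z^n=\chi\bar w^n$ belongs to $X(\mathcal G')$. It is a rollout on $\mathcal G'$ around $q'$, whose forcing satisfies
$$\langle g^n,\varphi\rangle=\sum_fA_f\Big(\Psi^n_{q'}(z^n)_f\,D_f\varphi-\bar G^n_f\,D_f(\chi\varphi)\Big),\qquad\varphi\in X(\mathcal G').$$
The summand vanishes if $|x_f-y|<\sigma-r-1$ or $|x_f-y|>(1+\eta)\sigma+1$. The remaining terms involve only the shell
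$$\mathcal A=\{x:\ \big||x-y|-\sigma\big|\le2\eta\sigma\}.$$
Lemma A.2(iv), applied on $\mathcal G'$, gives $\|\varphi\|_{\mathcal A}\le C\eta\sigma\|D\varphi\|$. Hence $\|D(\chi\varphi)\|\le C\|D\varphi\|$, and the Lipschitz bound on $\Phi$ yields
$$\|g^n\|_*^2\le C\|D\bar w^n\|^2_{\mathcal A}+C(\eta\sigma)^{-2}\int_{B(y,2\sigma)}|W^n-\ell^m|^2.$$

The shell contains at most $C\eta\sigma^d$ faces. So (12) gives $\|z^m\|^2\le C\sigma^2\beta^m$ and
$$\|g^n\|_*^2\le C\Big(\|Dw^n\|^2_{\mathcal A}+\eta e^m+\frac{\beta^n}{\eta^2}+\frac{H}{\eta^2\sigma^4}\sum_{i\in I_m}e^i\Big).$$

On $B(y,\sigma/2)$, replacing $(w^n,G^n)$ by $(\bar w^n,\bar G^n)$ does not change the residual, and $\bar w^n=z^n$ at every node involved. Thus $\|R^n\|_{B(y,\sigma/2)}\le C\|Dz^n\|$. Applying (3) to $z$ gives
$$\sum_{n\in I_m}\|R^n\|^2_{B(y,\sigma/2)}\le CK\Big[\sigma^2\beta^m+\eta He^m+\sum_{n\in I_m}\Big(\|Dw^n\|^2_{\mathcal A}+\frac{\beta^n}{\eta^2}+\frac{H^2}{\eta^2\sigma^4}e^n\Big)\Big].$$

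*Step 4: averaging.* Integrate in $y$, sum over $m<N$, and divide by $H\sigma^d$. Each $n<N$ lies in at most $H$ windows $I_m$, and in exactly $H$ if $n\ge H$. By (11) and $|\mathcal A|\le C\eta\sigma^d$,
$$\sum_{H\le n<N}\|R^n\|^2\le CK\Big(\frac{\lambda\sigma^2}H+\eta+\frac\lambda{\eta^2}+\frac{H^2}{\eta^2\sigma^4}\Big)E\le CK\lambda^{1/3}E.$$
By (10), $E\le CKN\|Dw^0\|^2$, and the times $n<H$ contribute at most $CK\sqrt N\|Dw^0\|^2$. This proves the first bound. ∎

### C.2 Linear rules

Now $G^n=\Psi w^n$, where $\Psi=\Phi(\cdot,0)$ is linear and exact on affine functions. We compare $w$ with a continuous heat flow.

*Step 1: the heat flow.* Let $\chi=\min(1,(\delta-2)_+)$, and let $U_0$ be $\chi$ times a unit-scale mollification of $W^0$. By (6) and Lemma A.2(iv),
$$\|U_0-W^0\|+\|\nabla U_0\|\le C\|Dw^0\|.$$
Let $U$ be the Dirichlet heat flow from $U_0$ in the interior of $\Omega_{\mathcal G}$. It satisfies $\|\nabla U(t)\|\le\|\nabla U_0\|$ and $\int_0^\infty\|\Delta U\|^2dt\le\|\nabla U_0\|^2$.

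Put $\omega=\min(\delta,\sqrt N)^{-\gamma}$, so that $|\nabla\omega|\le\gamma\omega/\delta$. Integration by parts gives
$$\|\nabla(\omega U)\|^2=-\int\omega^2U\Delta U+\|U\nabla\omega\|^2.$$
By Lemma A.2(iv), we can choose $\gamma=\gamma(d,\kappa)\in(0,1/2]$ so that the last term is at most half of the left side. Since $0\le\omega^2-N^{-\gamma}\le N^{1/2-\gamma}/\delta$, the same lemma gives
$$\|\omega U/\delta\|^2+\|\omega\nabla U\|^2\le CN^{-\gamma}\big(\|\nabla U\|^2+N\|\Delta U\|^2\big).$$
We also have the interior estimate $\|\chi\nabla^2U\|\le C\big(\|\Delta U\|+\||\nabla\chi|\nabla U\|\big)$. With $\rho=r+8$, it follows that
$$J:=\int_0^{(N+1)\tau}\Big(\|\partial_tU\|^2+\|U\|^2_{H^1(\delta<3\rho)}+\|\nabla^2U\|^2_{L^2(\delta>3)}\Big)dt\le CN^{1-\gamma}\|Dw^0\|^2.$$

*Step 2: its averages form an approximate rollout.* Let $v^n\in X(\mathcal G)$ consist of the averages of $U$ over $P\times[n\tau,(n+1)\tau]$. Then $\|v^0-w^0\|\le C\|Dw^0\|$.

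Call $P$ *deep* if $\delta(x_P)\ge\rho$. On deep cells, $v^{n+1}=v^n+\tau\operatorname{div}\bar F^n$, where $\bar F^n_f$ averages $\nabla U\cdot\mathbf n_f$ over $f$, with a hat weight in time on $[n\tau,(n+2)\tau]$.

On the cylinder $Z=B(x_P,r+4)\times[n\tau,(n+2)\tau]$, Poincaré's inequality gives a time-independent affine $\ell$ with
$$\|U-\ell\|^2_{L^2_tH^2_x(Z)}\le C\int_Z\big(|\partial_tU|^2+|\nabla^2U|^2\big).$$
Consider $R_P(v^n,\Psi v^n)$ and $Y^n_f:=\bar F^n_f-(\Psi v^n)_f$ for $f\subset\partial P$. Both vanish when $U=\ell$, and both are bounded by the $L^2_tH^2_x(Z)$ norm. Their squares are therefore bounded by the right side above.

Set $Y^n_f=0$ on all other faces. The forcing of $v$ is then $g^n=\operatorname{div}Y^n+\tilde g^n$, with $\tilde g^n$ supported on cells that are not deep. On those cells, $\tilde g^n$ and the residual are bounded by nearby values of $|v^n|$, $|v^{n+1}|$ and $|Y^n|$. Moreover $\|\tilde g^n\|_*\le C\|\tilde g^n\|$ by Lemma A.2(iv). Summing,
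$$\sum_{n<N}\big(\|g^n\|_*^2+\|R(v^n,\Psi v^n)\|^2\big)\le CJ.$$

*Step 3: conclusion.* By linearity, $w-v$ is a rollout with forcing $-g$. By (3),
$$\sum_{n<N}\|R^n\|^2\le CJ+C\sum_{n<N}\|D(w^n-v^n)\|^2\le CKN^{1-\gamma}\|Dw^0\|^2.\qquad∎$$

### C.3 Proof of Theorem 5.1 and Corollary 5.2

Proposition C.1 gives (5) with $\varepsilon=0$ once its factor is at most $\theta^2$. This proves the quantitative statements. Since $K_N\le K$ for a stable rule, it also proves (i)⇒(iii). The implication (iii)⇒(ii) is trivial.

Assume (ii). Proposition B.1 with $T=q$ and $\varepsilon=\nu=0$ gives stability. For exactness, take a one-cell patch and $w^0=0$, so that (5) forces $R^0=0$. Then $a=0$ gives $p_P=0$ by (4), and $b=0$ gives $G^0=0$ on the faces of this cell. Hence (i) holds.

The corollary is the contrapositive of the quantitative statements, combined with (ii)⇒(i). ∎

## Appendix D. Proof of Theorem 5.3

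For a periodic ReLU rule and a fixed $N$, there are finitely many training patches, with their surroundings, up to translation. The condition $\mathcal L_N=0$ is thus a first-order sentence over the reals, which is decidable by Tarski's theorem. Recursive enumerability follows from Theorem 5.1. A computable bound on $N$ would give decidability, so it remains to prove undecidability.

We use Kari's theorem [17] in the following form. Given a finite set $\Sigma$ and a partial map $\phi:\Sigma^2\to\Sigma$, it is undecidable whether the update $x_i\mapsto\phi(x_i,x_{i+1})$ can be iterated forever on some $x\in\Sigma^{\mathbb Z}$. If it cannot, compactness gives $N_0$ such that no word of length $N_0+1$ survives $N_0$ steps.

*Construction.* Divide the mesh into blocks of $b=|\Sigma|+2$ cells. Let $\Pi$ project each block orthogonally onto affine sequences, leaving boundary values unchanged. Choose a rational basis $(e_a)_{a\in\Sigma}$ of the orthogonal complement, and write $z=(I-\Pi)u$ on block $i$ as $\sum_az_{i,a}e_a$. Define
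$$y_{i,a}=\Big(z_{i,a}-\sum_{a'\ne a}|z_{i,a'}|\Big)_+,\qquad\mathcal C(z)_i=2\sum_{(a,a')\in\operatorname{dom}\phi}\min\Big(\sum_{a''}y_{i-1,a''},\ y_{i,a},\ y_{i+1,a'}\Big)\,e_{\phi(a,a')},$$
with $y=0$ beyond the ends of the mesh. At most one $y_{i,a}$ is positive in each block, so $\mathcal C$ follows the automaton wherever it is nonzero.

Let $\Phi(u)$ be the two-point flux of $\Pi u$, plus the flux that vanishes at block ends and has divergence $\tau^{-1}(\mathcal C(z)-z)$. This flux exists because each $e_a$ has zero sum. The result is an exact periodic ReLU rule, whose rollouts satisfy
$$w^{n+1}=\mathbf 1_{\mathcal G}\big[(I-\tau\mathsf A)\Pi w^n+\mathcal C(z^n)+\tau g^n\big],\qquad z^n=(I-\Pi)w^n.$$
Here $\mathsf A$ is the two-point Dirichlet Laplacian. It satisfies $0\le\mathsf A\le4$ and $\langle\mathsf Av,v\rangle\ge\|Dv\|^2$.

*If some configuration survives forever.* Encode it by $w^0=e_{x_i}$ on block $i$ of a mesh with $2n+1$ blocks. Then $\|w^0\|^2=O(n)$, while after $n$ steps the central block equals $2^ne_a$ for some $a$. The rule is unstable.

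*If none survives.* Then $\mathcal C^{N_0}=0$. Constants may now depend on $\phi$. The linear rule obtained by deleting $\mathcal C$ satisfies, with norms over the whole mesh,
$$\|\mathbf 1_{\mathcal G}(I-\tau\mathsf A)\Pi v\|^2\le\|v\|^2-\|v-\Pi v\|^2-\tfrac14\|D\Pi v\|^2\le\|v\|^2-c\|Dv\|^2.$$
It is stable by Remark 3.3. Let $v^n$ be its rollout with the same data as $w^n$.

If $\mathcal C(z^n)_i\ne0$, both neighbouring blocks meet the interval $\mathcal G$, so block $i$ lies in $\mathcal G$. Since $\Pi\mathcal C=0$, induction gives
$$w^n=v^n+\mathcal C(z^{n-1}),\qquad z^n=(I-\Pi)v^n+\mathcal C(z^{n-1}),$$
where terms with negative index are zero. As $\mathcal C$ is Lipschitz on $\ell^2$ and nilpotent,
$$\|z^n\|\le C\sum_{j=0}^{N_0}\|(I-\Pi)v^{n-j}\|\le C\sum_{j=0}^{N_0}\|Dv^{n-j}\|.$$
Thus (3) for $v$ implies (3) for $w$. The rule is stable exactly when no configuration survives forever, which is undecidable. ∎
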